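# Extra Passes Cannot Replace Samples or Parameters in Noise-Tolerant Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-$k$ tensor PCA is believed to require about $d^{k/2}$ samples in polynomial time. Known lower bounds for memory-bounded algorithms do not detect this threshold: they rule out only a fixed polynomial number of passes on either side of it. We prove that the threshold is real for every near-linear-memory algorithm that tolerates small Gaussian read noise, independent of the data and arbitrarily correlated across passes. The update rules are unrestricted, and no conjecture is assumed.

With $N\le d^{k/2-\eta}$ samples, such an algorithm needs $\exp(d^{\Omega(\eta/k)})$ passes. Above the threshold, the optimal number of passes for the asymmetric problem with memory $S=\widetilde\Theta(d^a)$, $a\in\{1,\dots,\lfloor k/2\rfloor\}$, is $\widetilde\Theta(1+(d^k/NS)^2)$. Thus $K$ passes are worth only a factor $\sqrt K$ in parameters. The method also turns low-degree bounds for any Gaussian additive model with a unit-norm signal into lower bounds for noise-tolerant small-space algorithms.

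## 1 Introduction

In Asymmetric Tensor PCA (ATPCA), one observes $N$ noisy copies of $\lambda\,v_1\otimes\dots\otimes v_k$ and must estimate the unit vectors $v_m\in\mathbb R^d$. For constant $\lambda$, about $d$ samples determine the signal, but all known polynomial-time methods need about $d^{k/2}$ [MR14].

Dudeja and Hsu [DH24] proposed to explain this gap through memory. They proved that an algorithm with $S$ bits of state and $K$ passes needs $NSK\gtrsim d^k$. Ding, Lin and Fang [DLF26] matched this bound at $K=1$, $S\approx d^2$, with a matrix-parameterized gradient method. Two questions about passes remain.

1. Can polynomially many passes compensate for having fewer than $d^{k/2}$ samples? Dudeja and Hsu note that the conjectured gap forbids this, and that their bound does not.
2. Is over-parameterization better than running longer? A bound in terms of $SK$ treats the two as interchangeable.

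In the exact-read model, a negative answer to the first question would prove $\mathsf{NP}\not\subseteq\mathsf{L}/\mathrm{poly}$ (Section 2.3). We answer both questions after adding one requirement: the algorithm must still work when each read carries a small Gaussian error, with no promise about how the errors of different passes are correlated. One-pass algorithms, exhaustive search and our spectral method all meet this requirement.

The main contributions are as follows.

- **A computational threshold.** For near-linear memory, the number of passes is polynomial above $N\approx d^{k/2}$ and stretched-exponential below it.
- **A square-root law.** Above the threshold, the tradeoff is $NS\sqrt K\approx d^k$, with matching bounds for vector, matrix and higher-order parameterizations.
- **A general transfer theorem.** Low-degree bounds imply lower bounds for arbitrary noise-tolerant small-space algorithms, with a loss of $\sqrt S$ in the sample size.

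For $S=\widetilde\Theta(d)$ and constant $\lambda$, the comparison is:

| Samples | Passes, exact reads [DH24] | Passes, noise-tolerant (this paper) |
|---|---|---|
| $N=d^{k/2-\eta}$ | $\gtrsim d^{k/2-1+\eta}$ | $\ge\exp(d^{\Omega(\eta/k)})$ |
| $d^{k/2}\,\mathrm{polylog}\,d\le N\le d^{k-1}$ | $\gtrsim d^{k-1}/N$ | $\widetilde\Theta\big((d^{k-1}/N)^2\big)$ |

**Notations.** The order $k\ge3$ is fixed, $d\ge16$, and $D=d^k$. Tensors are identified with vectors in $\mathbb R^D$. The positive constants $c_k,C_k$ depend only on $k$ and may change between lines. Tildes hide powers of $\log d$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\|\mu\|_1$ for the total mass of a signed measure. $\mathrm{He}_i$ is the monic Hermite polynomial, and $f^{[i]}$ is the degree-$i$ Taylor coefficient of $f$ at zero.

## 2 Problem Setup

### 2.1 Problem Formulation

The samples are
$$\mathbf Y^{(s)}=\lambda\theta+\mathbf E^{(s)},\qquad s\in[N],\qquad \theta=v_1\otimes\dots\otimes v_k .$$
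The noise entries are independent $\mathcal N(0,1)$. In the *asymmetric prior*, which is the default, the $v_m$ are independent and uniform on $\mathbb S^{d-1}$. In the *symmetric prior* they all equal one uniform vector.

**Problem 1.** Output unit vectors $\widehat v_m$ such that $\max_m\min_\pm\|\widehat v_m\pm v_m\|^2\le1/2$ with probability at least $2/3$.

Lower bounds for this problem also apply to worst-case signals and to any noise class that contains the Gaussian, as in [DLF26].

### 2.2 Model Assumptions

**Definition 1 (Read noise).** Let $\Sigma$ be a $K\times K$ covariance matrix with all diagonal entries equal to $\sigma^2$. In pass $\kappa$, sample $s$ is presented as $\mathbf Y^{(s)}+\Xi^{(\kappa,s)}$. For each sample $s$ and entry $e$, the vector $(\Xi^{(\kappa,s)}_e)_{\kappa\le K}$ has law $\mathcal N(0,\Sigma)$. These vectors are independent of one another, of the signal, and of the data.

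Independent errors, a frozen error and slow drift are all special cases. Read noise is unrelated to the signal, and any single pass is an ordinary instance with noise variance $1+\sigma^2$.

### 2.3 Algorithm Constraints

We use the memory model of [DH24, DLF26].

**Definition 2.** An $(N,K,S)$ algorithm makes $K$ passes through the samples. At each of its $NK$ steps, it replaces its $S$-bit state by an arbitrary, time-dependent, measurable function of that state and the presented tensor. Its output is a function of the final state. It is **$\sigma$-tolerant** if it solves Problem 1 for every $\Sigma$ in Definition 1.

Our lower bounds use one explicit $\Sigma$, which the algorithm may know. They extend to randomized algorithms by fixing the coins.

**Read-once algorithms.** Suppose an algorithm follows a fixed schedule that uses each entry of each sample in at most one pass. Then it sees independent noise of variance $1+\sigma^2$, whatever $\Sigma$ is. For such algorithms, including all one-pass algorithms, tolerance only rescales $\lambda$.

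**Why an assumption is needed.** Suppose $\mathsf{NP}\subseteq\mathsf L/\mathrm{poly}$. Given the rounded mean tensor, each bit of the first likelihood maximizer on a fine grid is computable in $\mathsf P^{\mathsf{NP}}$, hence by a polynomial-size branching program. One exact pass answers one query of this program. Then $\widetilde O(d)$ samples, $\widetilde O(d)$ bits and polynomially many passes would suffice.

So a superpolynomial pass bound for exact reads would separate these classes. The same holds for read noise that is independent across passes, since polynomially many passes average it away.

## 3 Algorithm

Fix a level $a\in\{1,\dots,\lfloor k/2\rfloor\}$ and put $r=d^a$. Level $1$ is vector parameterization and level $2$ is matrix parameterization. The algorithm runs the power method on a wide submatrix of an unfolding, treating $r$ columns in each pass. Set
$$h=\lceil\log_2r\rceil,\qquad B=\Big\lfloor\frac{\min(N,d^k)}{2kh}\Big\rfloor,\qquad m_*=\max\Big\{r,\Big\lceil\frac{d^{2k}\log^{2k+8}d}{B^2r}\Big\rceil\Big\}.$$
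Choose a box $\mathcal C=[m_1]\times\dots\times[m_{k-a}]\subseteq[d]^{k-a}$ of size $m\in[m_*,2m_*]$. Such a box exists whenever $m_*\le d^{k-a}$.

**Algorithm 1 (Blocked Power Method).** For each of the $k$ modes, move that mode to the front and view every sample as a matrix indexed by $[d]^a\times\mathcal C$.

1. Initialize $u=e_1\in\mathbb R^r$.
2. Repeat $h$ times:
   - Take two consecutive unused batches of $B$ samples. Let $X,X'$ denote their sums divided by $\sqrt{B(1+\sigma^2)}$. These matrices are never stored.
   - Set $u'=0$, and split $\mathcal C$ into $\lceil m/r\rceil$ blocks of at most $r$ columns.
   - For each block $b$, make one pass. Accumulate $z_b=X_b^\top u$ during the first batch, and add $X_b'z_b$ to $u'$ during the second.
   - Set $u=u'/\|u'\|$.
3. Reshape $u$ to a $d\times d^{a-1}$ matrix and output its top left singular vector.

All numbers are stored with $O(\log d)$ bits.

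## 4 Main Results

### 4.1 Effective Logarithmic Time

The running time and the noise level enter the lower bounds through
$$\ell=\max\{1,\lambda^2/\sigma^2\}\,\log_2(8NK).$$

### 4.2 Pass Complexity

**Theorem 1 (Hard phase).** Every $\sigma$-tolerant $(N,K,S)$ algorithm with $d\le S\le d^{k-1}$ satisfies
$$\ell^{\,k+1}N\sqrt S\ \ge\ c_k\,d^{(k+1)/2}.$$
For even $k$ and the symmetric prior, it satisfies $\ell^{\,k+1}NS\ge c_k\,d^{k/2+1}$.

**Theorem 2 (Square-root law).** For the asymmetric prior, every $\sigma$-tolerant $(N,K,S)$ algorithm satisfies
$$\ell^{\,3k+14}NS\sqrt K\ \ge\ c_k\,d^k .$$

**Theorem 3 (Upper bounds).** Fix $\lambda,\sigma>0$. Under every $\Sigma$, each of the following algorithms has error $o(1)$ with probability $1-o(1)$.

1. If $N\ge d^{k/2}\log^{k+6}d$: Algorithm 1, with $S=O(d^a\log d)$ and $K=\widetilde O(1+(d^{k-a}/N)^2)$.
2. If $N\ge d\log^2d$: exhaustive search, with $S=O(d\log d)$ and $K=\exp(O(d\log d))$.

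Let $K^*(N,S)$ be the least number of passes of a $\sigma$-tolerant algorithm. Substituting into these theorems gives the following.

**Corollary 4.** Fix $\lambda,\sigma>0$.

1. Fix $0<\eta\le k/2-1$. If $N\le d^{k/2-\eta}$ and $S\le d^{1+\eta}$, then $K^*\ge\exp\big(\Omega(d^{\eta/(2k+2)})\big)$.
2. If $N\ge d^{k/2}\log^{k+6}d$ and $S=\lceil Cd^a\log d\rceil$, with $C$ large and $a\in\{1,\dots,\lfloor k/2\rfloor\}$, then $K^*=\widetilde\Theta\big(1+(d^{k-a}/N)^2\big)$.

**The value of over-parameterization.** Take $k\ge4$ and $N=\widetilde\Theta(d^{k-2})$, the sample size of [DLF26]. Matrix parameterization succeeds in one pass. Vector parameterization needs $\widetilde\Theta(d^2)$ passes. Saving a factor $d$ in memory therefore costs a factor $d^2$ in time.

**Scope.** The bounds allow $\sigma$ to tend to zero, even as a small power of $d$. Theorem 1 reaches the threshold $d^{k/2}$ for near-linear memory. For $S=d^2$, it is superpolynomial only below $N\approx d^{(k-1)/2}$. We do not claim that the exponent in Corollary 4(1) is optimal, and we claim nothing new for exact reads.

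## 5 Proof Sketch

We multiply the signal by a parameter $\beta$ and expand the law of the memory state in powers of $\beta$.

**Noise at every time scale.** We attach an independent perturbation to each dyadic interval of steps. Every prefix of the computation then has noise that later steps never see. After conditioning on all other noise, the state at the end of the prefix is an $S$-bit function of one Gaussian observation of squared signal strength at most $N\ell^2$. The number of passes affects this strength only logarithmically.

**Truncation.** We sort the high-order terms by the first step at which their degree reaches $j\asymp\ell$. Geometric decay of the coefficients of every prefix then pays for the sum over all $NK$ steps.

**Hard phase.** The coefficients are conditional expectations of Gaussian tensor networks. A forest-packing argument bounds their moments of order $S$, which controls the effect of conditioning on $S$ bits.

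**Easy phase.** Here we use a recursion on the dyadic tree. Rereading does not increase the terms that involve a single sample. All other terms arise as products of two smaller terms and add up like a martingale. This produces the factor $\sqrt K$.

# Appendix

## A Organization

Section B reviews related work, and Section C treats general priors. Section D constructs the read noise and states the technical lemmas. Sections E and F prove the lower bounds, and Section G proves the upper bounds. Section H proves the technical lemmas. Section I lists the standard results that we use.

## B Related Work

**Memory lower bounds.** The closest work is [DH24]. Its bounds, like the multi-pass bounds for planted problems in [GHPS26], depend on the product $SK$. Branching-program methods give strong bounds for one or a few passes [Raz16, LTWY23, PGVSV26]. These works assume exact reads. We assume tolerance, and can then treat stretched-exponentially many passes.

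**Evidence for the gap.** Low-degree calculations predict the threshold $d^{k/2}$ [KWB19], and subexponential algorithms are known below it [WEM19]. Statistical query algorithms must tolerate errors that depend on the signal, and are strictly less sample-efficient than spectral methods for this problem [DH21]. Hopkins [Hop18] conjectured that low-degree bounds rule out efficient noise-tolerant tests, with the noise applied once. Hsieh et al. [HKKLMT26] proved such implications for symmetric vector problems and for single subgraph counts. Theorem 5 covers arbitrary small-space computations, under our stronger notion of tolerance.

**Borrowed techniques.** The truncation argument is a Gaussian version of the Forbes–Kelley decomposition for read-once branching programs [FK18], which builds on [HLV18]. The dyadic noise is the tree mechanism of continual differential privacy [DNPR10, CSS11]. We use it to make that decomposition apply to programs that reread their input. Lemma 7 is a variant of the level-$i$ inequalities [OD14]. Lemma 8 is a bound of Latała's type [Lat06], with the explicit dependence on the degree that we need. Algorithm 1 combines tensor unfolding [MR14, ZT15] with the streaming power method [MCJ13].

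## C Extension

Let $\theta$ be any random unit vector in a Euclidean space, with the same model for samples and read noise. Let $P_\theta$ be the law of the final state given $\theta$, and let $P_0$ be its law when the signal is removed. Define
$$\mathrm{Adv}=\mathbb E_\theta\|P_\theta-P_0\|_1 .$$
This quantity bounds the performance of both tests and estimators.

For an independent copy $\theta'$, put
$$\mathrm{LD}_q(x)=\sum_{i=0}^q\frac{x^i}{i!}\,\mathbb E\langle\theta,\theta'\rangle^i .$$
This is the squared norm of the degree-$q$ likelihood ratio for the observation $\sqrt x\,\theta+G$, with $G$ standard Gaussian [KWB19]. Every term is nonnegative.

**Theorem 5.** Let $j=\lceil10\ell\rceil$, and suppose $\mathrm{LD}_{2j}(x)\le A$ for some $x>0$. Under the read noise of Section D.1, every $(N,K,S)$ algorithm satisfies
$$\mathrm{Adv}\le C\ell\,\big(N\sqrt{AS}/x\big)^{1/2}+2^{-\ell},$$
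where $C$ is an absolute constant.

For example, when $\lambda,\sigma$ are fixed, a low-degree threshold holds up to logarithmic factors against all tolerant algorithms with polylogarithmic space and polynomial time. No symmetry of the prior is required.

## D Supplementary Setup and Technical Lemmas

An estimator independent of $v_1$ achieves $|\langle\widehat v_1,v_1\rangle|\ge3/4$ with probability at most $16/(9d)\le1/9$. Hence **solving Problem 1 requires $\mathrm{Adv}\ge1$.**

### D.1 Dyadic Read Noise

Pad $N$ and $K$ to powers of two with idle steps, keeping the original value of $\ell$. This changes only the constants in the theorems. Put
$$T=NK,\qquad L=1+\log_2T,\qquad n_0=\lambda^2L/\sigma^2,\qquad j=\lceil10\ell\rceil .$$
Then $L\le\ell$, $n_0\le\ell$ and $\ell\ge3$.

For every dyadic interval $I\subseteq[T]$ and every sample $s$, draw an independent $\xi_{I,s}\sim\mathcal N(0,(\sigma^2/L)\mathrm{Id})$. If step $t$ reads sample $s$, its read noise is $\sum_{I\ni t}\xi_{I,s}$.

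Each step lies in $L$ intervals, so every entry has variance $\sigma^2$. A dyadic interval containing two reads of one sample is a union of whole passes. The covariance across passes therefore does not depend on $s$, as Definition 1 requires.

### D.2 Prefixes

Replace the signal by $\beta\lambda\theta$. The *outer variables* of the prefix $[1,t]$ are all $\mathbf E^{(s)}$ and all $\xi_{I,s}$ with $I\not\subseteq[1,t]$. Let $\mu_t(\beta)$ be the law of the state after step $t$, given $\theta$ and the outer variables.

The prefix is a disjoint union of at most $L$ maximal dyadic intervals $J$. The signal enters it only through the tensors $\xi_{J,s}+\beta\lambda\theta$, of which there are at most $LN$. An orthogonal change of variables collects all of the signal in their normalized sum. So the state $w$ is the output of a channel, not depending on $\beta$ or $\theta$, applied to
$$G+\beta\sqrt n\,\theta,\qquad G\sim\mathcal N(0,\mathrm{Id}),\qquad n\le LNn_0\le N\ell^2 .$$
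Differentiating the Gaussian density gives
$$\mu_t^{[i]}(w)=\mu_t(0)(w)\cdot\frac{n^{i/2}}{i!}\,\mathbb E\big[\mathrm{He}_i(\langle\theta,G\rangle)\mid w\big].\tag{1}$$
The conditional expectation is over $G$, at $\beta=0$ and with $\theta$ fixed.

Write $G=i^{-1/2}(G_1+\dots+G_i)$, with the $G_l$ independent standard Gaussians. Gaussian integration by parts shows that for unit $\theta$,
$$\mathrm{He}_i(\langle\theta,G\rangle)=i^{i/2}\,\big\langle\mathbb E[G_1\otimes\dots\otimes G_i\mid G],\ \theta^{\otimes i}\big\rangle.\tag{2}$$

### D.3 Technical Lemmas

**Lemma 6 (Truncation).** Let $\alpha\le1/2$. Suppose $\mathbb E_\theta\|\mu_t^{[i]}\|_1\le\alpha^i$ for all $1\le i<j$, all $t\le T$, and all values of the outer variables. Then $\mathrm{Adv}\le2\alpha+2^{-\ell}$.

In particular, the algorithm fails if this hypothesis holds with $\alpha\le1/8$.

**Lemma 7 (Conditioning on $S$ bits).** Let $X$ be a polynomial of degree at most $i$ in Gaussian variables, with values in a finite-dimensional real Hilbert space with norm $|\cdot|$. Put $\Gamma=\mathbb E[X\otimes X]$. Let $w$ be jointly distributed with $X$ and take at most $2^S$ values. Then for $p\ge2$,
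$$\big\|\,|\mathbb E[X\mid w]|\,\big\|_p\le\min\Big\{2(S+p)^{i/2}\|\Gamma\|_{\rm op}^{1/2},\ \ 3\big(p(S+p)\big)^{i/4}\|\Gamma\|_{\rm F}^{1/2}\Big\}.$$

Next, regard $G_1,\dots,G_i$ as vertices with $k$ legs each. For a partial matching $\pi$ of the $ki$ legs, let $X_\pi$ be the contraction of $G_1\otimes\dots\otimes G_i$ along $\pi$. Call the matched pairs *edges* and the unmatched legs *open*. For $U\subseteq[i]$, let $e(U)$ count the edges with both ends in $U$, including loops.

**Lemma 8 (Network moments).** For even $p\ge2$ and $\|\Phi\|_{\rm F}=1$,
$$\|\langle\Phi,X_\pi\rangle\|_p^2\le2^i\max_{\mathcal P}\prod_{U\in\mathcal P}p\,d^{\,e(U)},$$
where $\mathcal P$ ranges over the partitions of $[i]$.

**Lemma 9 (Spherical priors).** Let $f(\theta)=\langle A,\theta^{\otimes i}\rangle$. Let $\widetilde\theta$ be obtained from either tensor prior by replacing the uniform vectors with standard Gaussian vectors. Then for $p\ge2$,
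$$\|f(\theta)\|_2\le d^{-ki/2}\|f(\widetilde\theta)\|_2,\qquad\|f(\theta)\|_p\le p^{ki/2}\|f(\theta)\|_2 .$$

## E Proof for the Hard Phase

### E.1 Proof of Theorem 1

Fix a prefix, its outer variables, and $1\le i<j$. Put $A_w=\mathbb E[G_1\otimes\dots\otimes G_i\mid w]$. Let $\rho=2\sqrt{S/d}$ for the asymmetric prior, and $\rho=2S/d$ for the even symmetric prior. In both cases $\rho\ge1$.

**Step 1: reduction to networks.** Expand $\langle A_w,\widetilde\theta^{\otimes i}\rangle$ into Wick products, using (A2) of Section I. The terms correspond to the partial matchings $\pi$ that join only legs carrying the same Gaussian vector. If $\pi$ has $b$ open legs, its term has $L^2$ norm at most $\sqrt{b!}\,\|\mathbb E[X_\pi\mid w]\|_{\rm F}$. Moreover,
$$\sum_\pi\sqrt{b(\pi)!}\le\sum_b\binom{ki}{b}(ki)^{(ki-b)/2}(ki)^{b/2}=(4ki)^{ki/2}.$$
By (1), (2) and Lemma 9,
$$\mathbb E_\theta\|\mu_t^{[i]}\|_1\le\frac{(ni)^{i/2}}{i!}\Big(\frac{4ki}{d}\Big)^{ki/2}\max_\pi\ \mathbb E_w\big\|\mathbb E[X_\pi\mid w]\big\|_{\rm F}.\tag{3}$$

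**Step 2: counting legs.** Fix $\pi$. Let $V_0$ be the union of the connected components with no open leg, and let $V_1$ be the remaining vertices. Then $X_\pi=X_0X_1$, where $X_0$ is a scalar. By (A2), $\mathbb EX_0^2=d^{e(V_0)}=d^{k|V_0|/2}$.

For nonempty $U\subseteq V_1$, put $\partial U=k|U|-2e(U)$. This counts the legs of $U$ not matched inside $U$. It is positive by the definition of $V_1$.

- For the asymmetric prior, edges join legs of the same mode. Each mode therefore contributes to $\partial U$ a number with the parity of $|U|$. So $\partial U\ge k$ if $|U|$ is odd, and $\partial U\ge2$ if $|U|$ is even.
- For the even symmetric prior, $\partial U$ is even, so $\partial U\ge2$.

Let $p$ be the even number in $\{S,S+1\}$. In the asymmetric case, singletons satisfy $p\,d^{-k/2}\le\rho$ because $S\le d^{k-1}$, and larger sets satisfy $p/d\le\rho^2$. In the symmetric case, $p/d\le\rho$. Hence in both cases
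$$p\,d^{\,e(U)}=d^{k|U|/2}\,p\,d^{-\partial U/2}\le(\rho\,d^{k/2})^{|U|}.\tag{4}$$

**Step 3: conditioning on the state.** Let $\Phi_w$ be a unit tensor in the direction of $\mathbb E[X_\pi\mid w]$. Cauchy–Schwarz, Lemma 8 applied to $V_1$, and (4) give
$$\begin{aligned}
\mathbb E_w\|\mathbb E[X_\pi\mid w]\|_{\rm F}&=\mathbb E\big[X_0\langle\Phi_w,X_1\rangle\big]
\le\|X_0\|_2\,\Big\|\max_w|\langle\Phi_w,X_1\rangle|\Big\|_p\\
&\le d^{k|V_0|/4}\cdot2^{S/p}\,(2\rho\,d^{k/2})^{|V_1|/2}\le2\,(2\rho\,d^{k/2})^{i/2}.
\end{aligned}$$

Insert this into (3), and use $i!\ge(i/e)^i$, $i\le10\ell$ and $n\le N\ell^2$. The result is
$$\mathbb E_\theta\|\mu_t^{[i]}\|_1\le\big(C_k\,\ell^{\,k+1}N\rho\,d^{-k/2}\big)^{i/2}.$$
By Lemma 6, success requires the expression in parentheses to exceed $1/64$. Substituting the two values of $\rho$ proves the theorem. ∎

### E.2 Proof of Theorem 5

Regard $X=\frac{n^{i/2}}{i!}\mathrm{He}_i(\langle\,\cdot\,,G\rangle)$ as an element of $L^2(\theta)$. Its covariance operator has kernel $\frac{n^i}{i!}\langle\theta,\theta'\rangle^i$. For $i<j$, the hypothesis gives
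$$\mathbb E\langle\theta,\theta'\rangle^{2i}\le A\,(2i)!\,x^{-2i}\le A\,4^i(i!)^2x^{-2i}.$$
Thus $\|\Gamma\|_{\rm F}\le\sqrt A\,(2n/x)^i$. Since $A\ge1$, equation (1) and Lemma 7 with $p=2$ yield
$$\mathbb E_\theta\|\mu_t^{[i]}\|_1\le\big(C\ell^2N\sqrt{AS}/x\big)^{i/2}=:\alpha^i .$$
If $\alpha\le1/2$, apply Lemma 6. Otherwise use $\mathrm{Adv}\le2\le4\alpha$. ∎

## F Proof of the Square-Root Law

We prove Theorem 2. Put $\Delta=NS\sqrt K/D$. We may assume $\Delta\le1$.

### F.1 Transition Matrices and Their Norms

For a dyadic interval $I$ and $y=(y_s)_{s\le N}$, let $F_I(y)$ be the stochastic transition matrix of the algorithm across $I$, when the data are $y$ and only the perturbations $\xi_J$ with $J\subseteq I$ are added. If $I$ has halves $I_0,I_1$, then
$$F_I(y)=\mathbb E_{\xi_I}\big[F_{I_0}(y+\xi_I)\,F_{I_1}(y+\xi_I)\big].\tag{5}$$

Give each sample its own amplitude $\beta_s$. Let $F_I^{[i]}(y)$ be the homogeneous part of degree $i$ in the Taylor series of $F_I((y_s+\beta_s\lambda\theta)_s)$. It is a polynomial in $\beta$, so we may evaluate it at complex $\beta$. Its rows sum to zero for $i\ge1$.

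For a stochastic matrix $F$ not depending on $\theta$, and a matrix $H=H(\beta,\theta)$ supported on the support of $F$, define
$$\|H\|_{p,F}=\sup_{\max_s|\beta_s|\le1}\ \max_u\Big(\mathbb E_\theta\sum_wF(u,w)\Big|\frac{H(u,w)}{F(u,w)}\Big|^p\Big)^{1/p}.$$
We use three properties, for $p\ge2$.

- **(N1)** For an average over randomness independent of $\theta$, $\|\mathbb EH\|_{p,\mathbb EF}\le\sup\|H\|_{p,F}$.
- **(N2)** If $1/p=1/p_1+1/p_2$, then $\|H_1H_2\|_{p,F_1F_2}\le\|H_1\|_{p_1,F_1}\|H_2\|_{p_2,F_2}$.
- **(N3)** If the rows of every $H_l$ sum to zero, then
$$\Big\|\sum_{l=1}^qF_1\cdots F_{l-1}H_lF_{l+1}\cdots F_q\Big\|_{p,F_1\cdots F_q}^2\le2p\sum_l\|H_l\|_{p,F_l}^2 .$$

Property (N1) follows from the convexity of $(h,f)\mapsto|h|^p/f^{p-1}$.

For the others, run a Markov chain $u_0,u_1,\dots$ with kernels $F_l$, independently of $\theta$, and put $\psi_l=H_l(u_{l-1},u_l)/F_l(u_{l-1},u_l)$. The ratios in (N2) and (N3) are the conditional expectations of $\psi_1\psi_2$ and $\sum_l\psi_l$, given $\theta$ and the last state. Hölder's inequality gives (N2). In (N3) the $\psi_l$ are martingale differences, so (A3) applies to their real and imaginary parts.

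For $1\le i<j$, put $p_i=2j/i$ and
$$c_i=\sup_{I,y}\ (T/|I|)^{1/4}\,\big\|F_I^{[i]}(y)\big\|_{p_i,F_I(y)} .$$

Let $\mathsf D$ retain only the monomials $\beta_s^i$ of a homogeneous polynomial of degree $i$. Equivalently, it averages over multiplying the $\beta_s$ by independent uniform $i$-th roots of unity. Hence $\mathsf D$ does not increase the norms above.

### F.2 Terms Involving One Sample

The interval $I$ reads $m=\min(|I|,N)$ distinct samples. The matrix $F_I(y)$ depends on $y_s$ only through $y_s+\xi_{I,s}$. As in (1), with $G_s=\sqrt L\,\xi_{I,s}/\sigma$ and starting state $u$,
$$\frac{\mathsf DF_I^{[i]}(u,w)}{F_I(u,w)}=\mathbb E[X(\theta)\mid w],\qquad X(\theta)=\frac{n_0^{i/2}}{i!}\sum_s\beta_s^i\,\mathrm{He}_i(\langle\theta,G_s\rangle).$$
The sum runs over those $m$ samples.

View the real and imaginary parts of $X$ as elements of $L^2(\theta)$. Each has covariance kernel $\gamma\langle\theta,\theta'\rangle^i$ for some $0\le\gamma\le mn_0^i$. The asymmetric prior satisfies $\mathbb E\theta\theta^\top=\mathrm{Id}/D$ and $\mathbb E\langle\theta,\theta'\rangle^{2i}\le(i/d)^{ki}$. Therefore
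$$\|\Gamma\|_{\rm op}\le mn_0/D\quad(i=1),\qquad\|\Gamma\|_{\rm F}\le mn_0^i\,(i^k/D)^{i/2}\quad(i\ge2).$$

By (2), Lemma 9 bounds the $L^{p_i}(\theta)$ norm of $\mathbb E[X\mid w]$ by $(2j)^{ki/2}$ times its $L^2(\theta)$ norm. Now apply Lemma 7, using its first bound for $i=1$ and its second for $i\ge2$. Since $n_0\le j$ and $S+p_i\le3jS$, we get
$$\|\mathsf DF_I^{[i]}\|_{p_i,F_I}\le\Lambda^i\sqrt m\,(S/D)^{\max(i,2)/4},\qquad\Lambda=C_k\,j^{3k/4+1}.$$
Finally, $\sqrt m\le(|I|N)^{1/4}=(|I|/T)^{1/4}(N\sqrt K)^{1/2}$. With $\alpha_0=\Lambda\Delta^{1/4}$, this gives
$$\|\mathsf DF_I^{[i]}\|_{p_i,F_I}\le(|I|/T)^{1/4}\,\alpha_0^i .\tag{6}$$

### F.3 Terms Involving Several Samples

Taking the degree-$i$ part of (5) gives
$$F_I^{[i]}=\mathbb E\big[F_{I_0}^{[i]}F_{I_1}+F_{I_0}F_{I_1}^{[i]}\big]+M_I,\qquad M_I=\mathbb E\sum_{b=1}^{i-1}F_{I_0}^{[b]}F_{I_1}^{[i-b]} .$$
Put $H_I=(1-\mathsf D)M_I$ and $\Pi_i=\sum_{b=1}^{i-1}c_bc_{i-b}$. The rows of $H_I$ sum to zero. Since $1/p_i=1/p_b+1/p_{i-b}$, properties (N1) and (N2) give
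$$\|H_I\|_{p_i,F_I}\le2\sqrt{|I|/T}\ \Pi_i .$$

A single step reads one sample, so $(1-\mathsf D)F_J^{[i]}=0$ when $|J|=1$. Apply $1-\mathsf D$ to the recursion and unroll it:
$$(1-\mathsf D)F_I^{[i]}=\sum_{\tau=2,4,\dots,|I|}\mathbb E\sum_{l=1}^{q}F_{J_1}\cdots F_{J_{l-1}}H_{J_l}F_{J_{l+1}}\cdots F_{J_q}.$$
Here $J_1,\dots,J_q$ are the $q=|I|/\tau$ dyadic subintervals of length $\tau$. The factor for $J_l$ is evaluated at $y+\sum_{J_l\subsetneq J\subseteq I}\xi_J$, and the expectation is over these perturbations. The same expectation of $F_{J_1}\cdots F_{J_q}$ equals $F_I(y)$.

By (N3) and (N1), each scale contributes at most
$$\sqrt{4j|I|/\tau}\cdot2\sqrt{\tau/T}\,\Pi_i\le4\sqrt j\,(|I|/T)^{1/4}\,\Pi_i .$$
Sum over the scales and add (6). With $Q=4L\sqrt j$, we obtain
$$c_i\le\alpha_0^i+Q\sum_{b=1}^{i-1}c_bc_{i-b}.\tag{7}$$

### F.4 Completing the Proof

Let $z=32Q\alpha_0$. We claim that $Qc_i\le z^i/(16i^2)$. Since $\sum_{b=1}^{i-1}b^{-2}(i-b)^{-2}\le8/i^2$, induction in (7) gives
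$$Qc_i\le(z/32)^i+\frac{z^i}{32i^2}\le\frac{z^i}{16i^2}.$$
In particular, $c_i\le z^i$.

Given the outer variables, $\mu_t(\beta)$ is a row of a product of at most $L$ matrices $F_J$, with all amplitudes equal to $\beta$. Its degree-$i$ coefficient is a sum of at most $L^i$ products. By (N2), each product has norm at most $z^i$. The quantity $\mathbb E_\theta\|\cdot\|_1$ is bounded by this norm, so
$$\mathbb E_\theta\|\mu_t^{[i]}\|_1\le(Lz)^i,\qquad Lz\le C_k\,\ell^{\,3k/4+7/2}\Delta^{1/4}.$$
By Lemma 6, success requires $Lz>1/8$. This gives $\ell^{\,3k+14}\Delta\ge c_k$. ∎

## G Proof of the Upper Bounds

**Theorem 3(1).** For large $d$, the assumption on $N$ gives $B\ge d^{k/2}\log^{k+4}d$. Hence $m_*\le d^{k-a}$. The algorithm stores $O(r)$ numbers and makes $kh\lceil m/r\rceil$ passes, as claimed.

Each entry of each sample is used in at most one pass. So under every $\Sigma$, the matrices $X,X'$ of all rounds for a given mode have the form $\sqrt n\,xy^\top+Z$, with independent standard Gaussian matrices $Z$. Here $x$ is the product of the first $a$ signal vectors, and $y$ is the normalized restriction to $\mathcal C$ of the product of the others.

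With probability $1-o(1)$, each restricted factor has squared norm at least $m_l/(d\log d)$. On this event, for large $d$,
$$n\ge\frac{B\lambda^2}{1+\sigma^2}\cdot\frac{m}{d^{k-a}\log^{k-1}d}\ge\sqrt{rm}\,\log^4d .$$

Let $c=\langle u,x\rangle$ and $\tau=\sqrt{1-c^2}/|c|$. Initially $\tau\le\sqrt r\log d$ with probability $1-o(1)$. Suppose this holds at the start of a round, so that $|c|\ge1/(2\sqrt r\log d)$. The round computes
$$z=\sqrt n\,c\,y+\zeta,\qquad u'=\sqrt n\,\langle y,z\rangle\,x+\|z\|\,\zeta',$$
where $\zeta\in\mathbb R^m$ and $\zeta'\in\mathbb R^r$ are standard Gaussian.

With probability $1-O(1/d)$, we have $\|\zeta\|\le2\sqrt m$, $\|\zeta'\|\le2\sqrt r$, and $|\langle y,\zeta\rangle|,|\langle x,\zeta'\rangle|\le2\sqrt{\log d}$. Then
$$|\langle x,u'\rangle|\ge n|c|-4\sqrt{\log d}\,(\sqrt n+\sqrt m)\ge n|c|/2 .$$
The part of $u'$ orthogonal to $x$ has norm at most $2\sqrt r(\sqrt n|c|+2\sqrt m)$. The new value of $\tau$ is therefore at most
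$$4\sqrt{r/n}+\frac{8\sqrt{rm}}{n|c|}\le\frac{12\,(1+\tau)}{\log^2d}.$$
This preserves the hypothesis on $\tau$, and gives $\tau=o(1)$ after $h$ rounds.

There are polynomially many operations, and with high probability all partial sums are polynomially bounded. Precision $d^{-C}$, for large $C$, thus adds at most $1/d$ to $\tau$ in each round and does not affect the conclusion. The reshaped $x$ has rank one and norm one. Since $\|u\pm x\|=o(1)$ for one sign, the top left singular vector of the reshaped $u$ is within $o(1)$ of the desired vector, up to sign.

**Theorem 3(2).** Use $\lceil d\log^2d\rceil$ samples. Take a $1/d$-net of the sphere in each mode, giving at most $(3d)^{kd}$ candidates $\widehat\theta$. Spend one pass on each candidate to compute its average inner product with the samples, and keep the best.

Each score is Gaussian with mean $\lambda\langle\widehat\theta,\theta\rangle$ and variance $O(1/(d\log^2d))$. A union bound, valid for every $\Sigma$, makes all score errors $O(1/\sqrt{\log d})$ with high probability. The winner then has $\langle\widehat\theta,\theta\rangle=1-o(1)$. ∎

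## H Proof of Technical Lemmas

**Proof of Lemma 6.** Condition on $\theta$, on all $\mathbf E^{(s)}$, and on all $\xi_I$ with $|I|>1$. The states form a Markov chain with transition matrices $B_t(\beta)$, whose randomness comes from $\xi_{\{t\}}$.

For every real $\beta$, each row of the $m$-th derivative of $B_t$ has $\ell_1$ norm at most $n_0^{m/2}\,\mathbb E|\mathrm{He}_m|\le n_0^{m/2}\sqrt{m!}$. These uniform bounds justify exchanging derivatives with expectations. By Taylor's theorem, each row of
$$R_{t,m}=B_t(1)-\sum_{l<m}B_t^{[l]}$$
has $\ell_1$ norm at most $n_0^{m/2}/\sqrt{m!}$.

Let $W_t(\beta)=B_1(\beta)\cdots B_t(\beta)$ and $\overline W_t=\sum_{i<j}W_t^{[i]}$, with $W_0=\mathrm{Id}$. Then
$$\overline W_{t-1}B_t(1)-\overline W_t=\sum_{i<j}W_{t-1}^{[i]}R_{t,j-i}.$$
Telescoping gives
$$W_T(1)=\sum_{i<j}W_T^{[i]}+\sum_{t=1}^T\sum_{i<j}W_{t-1}^{[i]}\,R_{t,j-i}\,B_{t+1}(1)\cdots B_T(1).$$

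Take the row of the initial state and average over the noise. In term $t$, first average over the $\xi_I$ with $I\subseteq[1,t-1]$. These variables occur only in $W_{t-1}^{[i]}$, and averaging turns its row into $\mu_{t-1}^{[i]}$. The factors to the right of $R_{t,j-i}$ are stochastic, so they do not increase $\ell_1$ norms. The term $W_T^{[0]}$ averages to $P_0$. Since $\theta$ is independent of the outer variables,
$$\mathrm{Adv}\le\sum_{i=1}^{j-1}\alpha^i+T\sum_{m=1}^j\alpha^{j-m}\frac{n_0^{m/2}}{\sqrt{m!}}\le2\alpha+T\,2^{-j}\sqrt j\,e^{2n_0}.$$
The last step uses $\alpha\le1/2$ and Cauchy–Schwarz. Finally, $T\le2^\ell$, $e^{2n_0}\le2^{3\ell}$, and $2^{-j}\sqrt j\le2^{-j/2}\le2^{-5\ell}$. ∎

**Proof of Lemma 7.** Put $q=S+p$. Let $\phi_w$ be a unit vector in the direction of $\mathbb E[X\mid w]$. By Jensen's inequality and (A1), the left side is at most
$$\Big\|\max_w|\langle\phi_w,X\rangle|\Big\|_q\le2^{S/q}q^{i/2}\|\Gamma\|_{\rm op}^{1/2}.$$
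This proves the first bound.

For the second, write $X=X'+X''$, where $X'$ is the projection onto the eigenspaces of $\Gamma$ with eigenvalues above a level $y>0$. These eigenvalues sum to at most $\|\Gamma\|_{\rm F}^2/y$. Applying (A1) to each coordinate gives $\|\,|X'|\,\|_p\le p^{i/2}\|\Gamma\|_{\rm F}/\sqrt y$. By the first bound, $X''$ contributes at most $2q^{i/2}\sqrt y$. Take $y=\|\Gamma\|_{\rm F}(p/q)^{i/2}$. ∎

**Proof of Lemma 8.** Expand $\mathbb E\langle\Phi,X_\pi\rangle^p$ by (A2). A term chooses, at each vertex $u$, a perfect matching $\nu_u$ of the $p$ copies of $G_u$. An edge $uv$ contributes $d^{p/2-\delta_{uv}}$, where $p/2-\delta_{uv}$ is the number of cycles of $\nu_u\cup\nu_v$. Note that $\delta_{uv}\ge0$.

The open legs contribute a full contraction of $p$ copies of $\Phi$ in which no copy is joined to itself. Its absolute value is at most one. To see this, repeatedly merge two tensors along all of their common legs and apply Cauchy–Schwarz. Hence
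$$\mathbb E\langle\Phi,X_\pi\rangle^p\le d^{\,e([i])p/2}\,Z,\qquad Z=\sum_{(\nu_u)}\prod_{uv}d^{-\delta_{uv}} .$$

Choose positive integers $b,M$ with $x=d^{b/M}\ge p$. Replace each edge by $M$ parallel edges of weight $d^{-\delta_{uv}/M}\le1$. By (A4), the new graph has edge-disjoint forests $E_1,\dots,E_b$ such that, for some partition $\mathcal P$,
$$\sum_l|E_l|\ge M\,\mathrm{cr}(\mathcal P)+b\,(i-|\mathcal P|).$$
Here $\mathrm{cr}(\mathcal P)$ counts the original edges between different parts. Discard all edges outside the forests and apply Hölder's inequality:
$$Z\le\prod_{l=1}^b\Big(\sum_{(\nu_u)}\prod_{uv\in E_l}x^{-\delta_{uv}}\Big)^{1/b}.$$

For a fixed matching $\nu$,
$$\sum_{\nu'}x^{\#\mathrm{cycles}(\nu\cup\nu')}=x(x+2)\cdots(x+p-2)\le(2x)^{p/2}.$$
The equality holds because both sides are polynomials in $x$ that equal $\mathbb E\|g\|^p$, for $g\sim\mathcal N(0,I_x)$, at positive integers $x$.

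Sum over the vertices of a forest from the leaves inward. Each edge contributes at most $2^{p/2}$. Each of the $i-|E_l|$ roots contributes $(p-1)!!\le x^{p/2}$. Therefore
$$Z^{2/p}\le2^i\,x^{\,i-\frac1b\sum_l|E_l|}\le2^i\,x^{|\mathcal P|}d^{-\mathrm{cr}(\mathcal P)} .$$
Now use $e([i])-\mathrm{cr}(\mathcal P)=\sum_{U\in\mathcal P}e(U)$, maximize over $\mathcal P$, and let $x$ decrease to $p$. ∎

**Proof of Lemma 9.** Write $\widetilde\theta=R\theta$, with $R=\|\widetilde\theta\|$ independent of $\theta$. Then $\|f(\widetilde\theta)\|_p=\|R^i\|_p\|f(\theta)\|_p$. Jensen's inequality gives $\mathbb ER^{2i}\ge d^{ki}$, which proves the first claim. The second follows from (A1) in degree $ki$ and $\|R^i\|_p\ge\|R^i\|_2$. ∎

## I Auxiliary Lemmas

**(A1) Hypercontractivity** [Jan97, Ch. 5]. A polynomial $f$ of degree at most $i$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{i/2}\|f\|_2$ for $p\ge2$.

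**(A2) Wick calculus** [Jan97, Chs. 1 and 3]. A product of centered jointly Gaussian variables equals the sum, over partial matchings, of the product of the matched covariances times the Wick product of the unmatched variables. Its expectation is the sum over perfect matchings. A combination of degree-$b$ Wick products of independent standard Gaussians, with coefficient tensor $C$, has $L^2$ norm at most $\sqrt{b!}\,\|C\|_{\rm F}$.

**(A3) Martingale moments** [Rio09]. Real martingale differences satisfy $\|\sum_l\psi_l\|_p^2\le(p-1)\sum_l\|\psi_l\|_p^2$ for $p\ge2$.

**(A4) Forest packing** (Nash-Williams and Tutte; see [Sch03, Ch. 51]). In a multigraph on $i$ vertices, the largest total size of $b$ edge-disjoint forests is $\min_{\mathcal P}\{\mathrm{cr}(\mathcal P)+b(i-|\mathcal P|)\}$. The minimum is over vertex partitions, and $\mathrm{cr}$ counts the edges between different parts.
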